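# A Short Proof of Asymptotic Optimality for Markov-Modulated Restless Bandits with a Global Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duran and Verloop studied restless bandits driven by a fast, unobserved Markov environment. They showed that a policy is asymptotically optimal, as the population grows, if its averaged fluid dynamics have a global attractor that solves a linear program. We give a short, self-contained proof for countable state spaces and bounded rates. As in their argument, the policy and its competitors are continuous and satisfy a condition of ergodicity, tightness and uniform integrability. This condition is automatic when bandits have finitely many states.

The proof looks only at the stationary system. One limit gives both the lower bound and its attainment, and no Lipschitz assumption is needed. For finitely many states, and under the attractor assumption, we also recover the results on priority policies and, for indexable unichain bandits, on the averaged Whittle index policy.

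## 1 Introduction

The parameters of a scheduling problem often move with outside conditions, such as the quality of a radio channel or the demand on a data centre. Duran and Verloop [8] model this by restless bandits in a Markov environment. A controller may activate a fraction $\alpha$ of $N$ bandits and does not see the environment. Each bandit moves $N$ times more slowly than the environment, so for large $N$ it should feel only the averaged rates. These rates define a fluid equation and a linear program (LP).

The main theorem of [8], Proposition 4.5 there, states that a policy whose fluid paths all converge to an LP optimum is asymptotically optimal, under regularity and stability conditions. Its proof has three parts. Generating functions show that bandits and environment become independent. A sample-path argument gives the LP lower bound. Finally, the mean-field theorem of Bordenave, McDonald and Proutière [7] shows that the bound is attained. That theorem rests on propagation of chaos in path space and on uniqueness for a nonlinear martingale problem.

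We replace all three parts by one observation. *Started in steady state, the system converges along subsequences to a random fluid path whose law at time $t$ does not depend on $t$.* The mean allocation along this path is feasible for the LP, which gives the lower bound. If every fluid path converges to $x^*$, the time-independent law must be the point mass at $x^*$, so the bound is attained.

- Our *main contribution* is this proof, given in full in Section 4. It covers countable bandit and environment spaces with bounded rates. Policies, including competitors, are continuous and satisfy Condition 3.1, which is the stability condition of [8] in the form used there.
- As a *by-product*, two hypotheses of [8] disappear: Lipschitz continuity of the policy, and tightness of the trajectory of a single bandit.
- For *finitely many bandit states* and under the attractor assumption, we deduce the optimality results of [8] for priority policies and, with indexable unichain bandits, for the averaged Whittle index policy. The $N$-bandit process need not be unichain.

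Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the main theorem. Sections 5 and 6 treat priority policies and the index policy. The Appendix contains two auxiliary proofs, and examples showing that competitors must be restricted on infinite state spaces.

## 2 Related work

Without modulation, the relaxation and the index are due to Whittle [19]. Weber and Weiss [18] proved asymptotic optimality under a global attractor assumption. Verloop [17] introduced the LP-based priority policies used below and showed that they include Whittle's policy. For finite unmodulated models, convergence rates are obtained in [10], and the attractor assumption is avoided by using other policies in [11].

With a fast environment, mean-field limits are proved in [3] for finite spaces and in [7] for countable ones. Error expansions under smoothness assumptions are given in [1]. These works let the particles influence the environment. The model of [8] has no such feedback, and our averaging step exploits this.

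The principle that limits of invariant laws are invariant for the limiting dynamics is well known [2, 9]. The version closest to our needs is that of Benaïm and Le Boudec [4]. It takes as input a finite-horizon limit theorem, valid from every initial state, with a deterministic limit. Finite-dimensional versions that allow non-unique solutions appear in [5, 16]. The shortest earlier route we know to the theorem combines [4] with [3] or [7] and adds a separate lower bound. Our proof needs no such limit theorem, and it uses no Poisson equation, Gronwall estimate or uniqueness of fluid paths.

The devices we use are classical. Passing to the limit in a stationary process belongs to the weak convergence method [13], and freezing a slow variable over blocks goes back to Khasminskii [12]. What we contribute is their arrangement into a direct proof of both bounds.

## 3 Model description

There are $K$ classes, and class $k$ contains $\gamma_kN$ of the $N$ bandits. Let $I_k$ be the countable state space of class $k$, and let $I$ be the disjoint union of the $I_k$. The vector of proportions of bandits in each state lies in

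$$\mathcal B=\Big\{x\in\mathbb R_+^I:\ \sum_{i\in I_k}x_i=\gamma_k\ \text{for all }k\Big\}.$$

With the $\ell^1$ norm $\|\cdot\|$, this is a complete separable metric space. By Scheffé's lemma, probability vectors that converge coordinatewise to a probability vector converge in $\ell^1$. The two topologies therefore agree on $\mathcal B$.

We collect the environments of all classes into one Markov chain $D(t)$. It has a unique stationary law $\phi$ and lives on the countable support $\mathcal Z$ of $\phi$. In environment $d$, a bandit in state $i$ under action $a\in\{0,1\}$ (passive or active) pays $C^{(d)}(i,a)$ per unit time. It moves to another state $j$ of its class at rate $q^{(d)}(j|i,a)/N$. Put $q^{(d)}(i|i,a)=-\sum_{j\ne i}q^{(d)}(j|i,a)$, and define

$$\overline q(j|i,a)=\sum_d\phi(d)q^{(d)}(j|i,a),\qquad \overline C(i,a)=\sum_d\phi(d)C^{(d)}(i,a).$$

The last series is assumed to converge absolutely. Total jump rates are uniformly bounded. We choose the unit of time so that the jump rate of $D$ and every $|q^{(d)}(i|i,a)|$ are at most $1/2$.

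Fix $0<\alpha\le1$. As in [8], a *policy* $\pi$ is a family of continuous functions $y_i^a:\mathcal B\to\mathbb R_+$ with

$$y_i^0(x)+y_i^1(x)=x_i,\qquad \sum_i y_i^1(x)\le\alpha .$$

Here $y_i^a(x)$ is the proportion of bandits that are in state $i$ and receive action $a$. By Scheffé's lemma, $y$ is continuous into $\ell^1$. The vector of proportions $X^N(t)$ jumps from $x$ to $x+(e_j-e_i)/N$ at rate $\sum_a y_i^a(x)q^{(d)}(j|i,a)$.

The cost rate per bandit is $c(x,d)=\sum_{i,a}y_i^a(x)C^{(d)}(i,a)$. Fix an initial state for each $N$. Let $V_-^{N,\pi}$ and $V_+^{N,\pi}$ be the lower and upper limits, as $T\to\infty$, of

$$\frac1T\,\mathbb E\int_0^T c(X^N(t),D(t))\,dt .$$

**Condition 3.1** *For each $N$, the chain $(X^N,D)$ has an invariant law $p^N$, and these laws have the following properties.*

*a) $V_-^{N,\pi}=V_+^{N,\pi}=\int c\,dp^N$. We write $V^{N,\pi}$ for this value.*

*b) The $\mathcal B$-marginals of the $p^N$ are tight.*

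*c) The cost of a uniformly chosen bandit is uniformly integrable. That is, the function $(i,a,d)\mapsto C^{(d)}(i,a)$ is uniformly integrable with respect to the probability laws*

$$m^N(i,a,d)=\sum_x y_i^a(x)\,p^N(x,d).$$

This is Condition 4.3 of [8] in the form in which it is used there. That paper assumes a unique invariant law and invokes the ergodic theorem to get the identity in a). It assumes uniform integrability in order to pass to the limit in the cost. Since proportions are bounded, that requirement has to concern the costs, as in c).

**Lemma 3.2** *Part a) holds if $p^N$ is the unique invariant law, charges the initial state and integrates $|c|$. If $I$ is finite, all of Condition 3.1 holds for every policy and all initial states.*

The proof is in the Appendix.

## 4 Rapidly varying modulated environments

Fix a policy that satisfies Condition 3.1. For a function $g(x,d)$, write $\overline g(x)=\sum_d\phi(d)g(x,d)$. Define the drift

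$$F_j(x,d)=\sum_{i,a}y_i^a(x)\,q^{(d)}(j|i,a).$$

It is continuous, and $|F_j|\le1$.

The total jump rate of $(X^N,D)$ is at most one, so the identity plus its generator is a transition matrix with invariant law $p^N$. Let $(X_n,D_n)_{n\ge0}$ be the stationary discrete-time chain with this matrix and this law. We suppress its dependence on $N$. It satisfies

$$\|X_{n+1}-X_n\|\le\frac2N,\qquad \mathbb E\big[X_{n+1,j}-X_{n,j}\mid (X_m,D_m)_{m\le n}\big]=\frac{F_j(X_n,D_n)}{N}.\tag{1}$$

Moreover, $(D_n)$ is a stationary irreducible chain with marginal $\phi$, and its law does not depend on $N$.

### 4.1 Asymptotic independence

Over a long block of fixed length, the bandits barely move while the environment averages out. By stationarity, it is enough to examine one block.

**Proposition 4.1** *Let $g$ be bounded and continuous on $\mathcal B\times\mathcal Z$, and put $G=g-\overline g$. For every $t>0$,*

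$$\lim_{N\to\infty}\mathbb E\Big|\frac1N\sum_{n<\lfloor Nt\rfloor}G(X_n,D_n)\Big|=0.\tag{2}$$

*In particular, $\mathbb E\,G(X_0,D_0)\to0$.*

**Proof:** Fix $\ell$ and cut the sum into blocks of length $\ell$. By stationarity, the expectation in (2) is at most

$$t\,\mathbb E\Big|\frac1\ell\sum_{n<\ell}G(X_n,D_n)\Big|+\frac{2\ell\|g\|_\infty}{N}.$$

For $n<\ell$ we have $\|X_n-X_0\|\le2\ell/N$, and the laws of $(X_0,D_n)$ are tight. Since $G$ is bounded and continuous, replacing $X_n$ by $X_0$ changes this bound by $o(1)$ as $N\to\infty$.

Let $\phi_\ell$ be the empirical law of $D_0,\dots,D_{\ell-1}$. Then

$$\Big|\frac1\ell\sum_{n<\ell}G(X_0,D_n)\Big|=\Big|\sum_d g(X_0,d)\big(\phi_\ell(d)-\phi(d)\big)\Big|\le\|g\|_\infty\|\phi_\ell-\phi\|.$$

The upper limit in (2) is thus at most $t\|g\|_\infty\mathbb E\|\phi_\ell-\phi\|$. This tends to zero as $\ell\to\infty$, by the ergodic theorem for $(D_n)$ and Scheffé's lemma. For the last claim, take $t=1$ and use stationarity. □

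### 4.2 Fluid limit and lower bound

A *fluid path* of the policy is a continuous map $x:[0,\infty)\to\mathcal B$ such that

$$x_j(t)=x_j(0)+\int_0^t\overline F_j(x(s))\,ds\qquad\text{for all }j,t.\tag{3}$$

The linear program (LP) minimizes $\overline C\cdot z=\sum_{i,a}\overline C(i,a)z_i^a$ over all $z\ge0$ for which this series converges absolutely and

$$\sum_{i,a}z_i^a\,\overline q(j|i,a)=0\ \ \forall j,\qquad \sum_i z_i^1\le\alpha,\qquad \sum_{i\in I_k}(z_i^0+z_i^1)=\gamma_k\ \ \forall k.\tag{4}$$

Let $v^*$ be its value.

We use the theorems of Prokhorov and Skorokhod [6] in the following form. A tight sequence of random elements of a complete separable metric space has a subsequence with copies, on one probability space, that converge almost surely.

**Proposition 4.2** *Let $\pi$ satisfy Condition 3.1. Every subsequence of $N$ has a further subsequence for which the following hold.*

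*(i) There is a random fluid path $x(\cdot)$ such that $x(t)$ has the same law $\mu$ for all $t$.*

*(ii) The vector $z=\int y\,d\mu$ is feasible for (LP), and $V^{N,\pi}\to\overline C\cdot z$.*

*Consequently $\liminf_{N}V^{N,\pi}\ge v^*$.*

**Proof:** *The limit.* Put $x^N(t)=X_{\lfloor Nt\rfloor}$. Its law does not depend on $t$, and (1) gives

$$\|x^N(t)-x^N(s)\|\le2|t-s|+2/N.\tag{5}$$

The step function $x^N$ is determined by its values at rational times. These values form a tight sequence in the countable product $\mathcal B^{\mathbb Q_+}$, because each coordinate is tight. Along a subsequence, copies of the $x^N$ therefore converge almost surely at all rational times. By (5) and completeness, they converge at all times, to a continuous path $x$. Every $x(t)$ has the same law $\mu$, the weak limit of the laws of $X_0$.

*The fluid equation.* By (1), the process

$$X_{n,j}-X_{0,j}-\frac1N\sum_{m<n}F_j(X_m,D_m)$$

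is a martingale with increments bounded by $2/N$. At $n=\lfloor Nt\rfloor$, its second moment is at most $4t/N$. Proposition 4.1 lets us replace $F_j$ by $\overline F_j$. The resulting sum is within $1/N$ of the integral below, so

$$\mathbb E\Big|x_j^N(t)-x_j^N(0)-\int_0^t\overline F_j(x^N(s))\,ds\Big|\to0 .$$

This involves only the law of $x^N$, so it holds for the copies. By bounded convergence, $x$ satisfies (3) almost surely for all $j$ and all rational $t$. Continuity extends this to all $t$, proving (i).

*Feasibility and cost.* Taking expectations in (3) at $t=1$ gives $\int\overline F_j\,d\mu=0$. This is the first constraint in (4). The other constraints hold for each $y(x)$, and hence for $z$.

Proposition 4.1 with $g(x,d')=y_i^a(x)\mathbf 1_{(d'=d)}$ gives $m^N(i,a,d)\to z_i^a\phi(d)$, and this limit is a probability law. By parts a) and c) of Condition 3.1,

$$V^{N,\pi}=\sum_{i,a,d}m^N(i,a,d)\,C^{(d)}(i,a)\longrightarrow\overline C\cdot z ,$$

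and the limiting series converges absolutely. This proves (ii). The lower bound follows by starting from a subsequence that attains the lower limit. □

### 4.3 Asymptotic optimality

Call $x^*\in\mathcal B$ a *global attractor* of a policy if every fluid path converges to $x^*$. No uniformity in the initial point is required.

**Theorem 4.3** *Let $\pi^*$, with allocation $y$, satisfy Condition 3.1 and have a global attractor $x^*$. Then $y(x^*)$ is feasible for (LP) and $V^{N,\pi^*}\to\overline C\cdot y(x^*)$. If $y(x^*)$ is optimal for (LP), then*

$$\lim_{N\to\infty}V^{N,\pi^*}=v^*\le\liminf_{N\to\infty}V_-^{N,\pi}\tag{6}$$

*for every policy $\pi$ that satisfies Condition 3.1.*

**Proof:** Apply Proposition 4.2 to $\pi^*$ along any subsequence. The path $x(t)$ converges to $x^*$ almost surely and has law $\mu$ at every time. Hence $\mu=\delta_{x^*}$ and $z=y(x^*)$. The limit $\overline C\cdot y(x^*)$ is the same for all subsequences, so the whole sequence converges. The inequality in (6) is Proposition 4.2 applied to $\pi$. □

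This contains [8, Proposition 4.5]. There the attractor is written as an LP solution, which is our $y(x^*)$.

**Remark 4.4 (Competing policies)** The statement in [8] speaks of all policies, but the lower bound it relies on, [8, Lemma 4.4], imposes the stability condition on the competitor. For finite $I$ this is no restriction, by Lemma 3.2. For infinite $I$ it cannot be omitted. The Appendix shows that (6) can fail for a competitor with a unique invariant law if either a) or b) is dropped.

## 5 Priority policies

A *priority policy* is given by an ordered list of states. Unlisted states rank last and are never activated. A listed state $i$ receives

$$y_i^1(x)=\min\Big\{x_i,\ \Big(\alpha-\sum_{j\text{ ranked above }i}x_j\Big)^+\Big\}.\tag{7}$$

These functions are continuous on $\mathcal B$.

Let $z^*$ be optimal for (LP). Divide the states that carry mass under $z^*$ into three sets: $S_1$ (only active mass), $S_{01}$ (both kinds) and $S_0$ (only passive mass). Following [8, 17], we make the next definition.

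**Definition 5.1** *The set $\Pi(z^*)$ consists of the priority policies that list $S_1\cup S_{01}$, rank $S_1$ above $S_{01}$ and both above $S_0$, and leave $S_0$ unlisted if $\sum_i z_i^{*,1}<\alpha$.*

**Corollary 5.2** *Let $I$ be finite and $\pi^*\in\Pi(z^*)$. If $x^*=z^{*,0}+z^{*,1}$ is a global attractor of $\pi^*$, then (6) holds for every policy $\pi$ and all initial states.*

**Proof:** By Lemma 3.2 and Theorem 4.3, $z=y(x^*)$ is feasible, and it remains to show that it is optimal. By (7), $z$ activates all of $S_1$ and none of $S_0$, and it uses the full capacity whenever $z^*$ does. In particular, $z$ vanishes wherever $z^*$ does. Hence $z^*+\varepsilon(z^*-z)$ is feasible for small $\varepsilon>0$. Optimality of $z^*$ gives $\overline C\cdot z\le\overline C\cdot z^*$. □

**Remark 5.3 (Infinite state space)** Priority policies on infinite state spaces were left open in [8, Remark 5.4], because (7) need not be Lipschitz in the supremum norm. It is still continuous. Theorem 4.3 therefore applies to any such policy that satisfies Condition 3.1 and has a global attractor $x^*$ with $y(x^*)$ optimal.

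## 6 Averaged Whittle's index policy

In this section $I$ is finite, as in the optimality statement of [8, Proposition 6.4] and in the result of [17] on which it rests. Assume that a single bandit with rates $\overline q$ is *unichain*: in each class, every stationary deterministic rule has exactly one recurrent class.

For each activation charge $W\in\mathbb R$, the average-cost optimality equation

$$\lambda_k=\min_{a\in\{0,1\}}\Big\{\overline C(i,a)+Wa+\sum_j\overline q(j|i,a)h(j)\Big\},\qquad i\in I_k,\tag{8}$$

then has a solution $(\lambda,h)$ [15, Section 8.4]. An action is *optimal* in state $i$ if it attains the minimum.

**Lemma 6.1** *The optimal actions do not depend on the chosen solution of (8). For each state and action, the set of charges at which that action is optimal is closed. Only the passive action is optimal for large $W$, and only the active one for very negative $W$.*

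The proof is in the Appendix.

The averaged problem is *indexable* if the set of states in which the passive action is optimal grows with $W$. The *averaged index* $\overline W(i)$ is the least charge at which the passive action is optimal in state $i$. By indexability and Lemma 6.1,

$$\text{passive is optimal for }W\ge\overline W(i),\qquad\text{active is optimal for }W\le\overline W(i).\tag{9}$$

The *averaged Whittle index policy* lists states by decreasing index, with ties broken in a fixed way. The list contains all states of positive index and none of negative index. This last convention is taken from [17]. It is needed because the capacity constraint is an inequality.

**Proposition 6.2** *Let $I$ be finite and the averaged problem unichain and indexable. Then the averaged Whittle index policy lies in $\Pi(z)$ for some optimal solution $z$ of (LP). If the policy has a global attractor, it satisfies (6) against every policy and from all initial states.*

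**Proof:** We use the Lagrangian argument behind [17, 18, 19]. The continuous map $x\mapsto x+\overline F(x)$ sends $\mathcal B$ into itself, so $\overline F$ has a zero by Brouwer's theorem. Let $x$ be any zero and put $z=y(x)$, which is feasible.

If $\sum_i z_i^1<\alpha$, take $W=0$. Otherwise let $W\ge0$ be the smallest index of a state with active mass. By (7), states with active mass have index at least $W$, and states with passive mass have index at most $W$. By (9), $z$ uses only actions that are optimal at charge $W$.

For any feasible $\tilde z$, multiply the expression in braces in (8) by $\tilde z_i^a$ and sum over $i$ and $a$. The terms in $h$ cancel by (4), leaving

$$\overline C\cdot\tilde z\ \ge\ \sum_k\gamma_k\lambda_k-W\sum_i\tilde z_i^1\ \ge\ \sum_k\gamma_k\lambda_k-W\alpha .$$

For $\tilde z=z$ both inequalities are equalities, so $z$ is optimal.

By (7), a state with passive mass ranks below every other state with active mass, and it is unlisted if capacity is left over. Thus the policy lies in $\Pi(z)$.

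Finally, a global attractor is a zero of $\overline F$, by Lemma 3.2 and the feasibility claim in Theorem 4.3. Its allocation is therefore optimal, and Theorem 4.3 gives (6). □

## 7 Conclusions

For continuous policies satisfying Condition 3.1, the theorem of Duran and Verloop follows from one block estimate and one subsequential limit of the stationary system. The argument gives no rate of convergence and does not help to verify the attractor assumption. It also relies on the environment evolving without feedback from the bandits, so it does not replace the more general results of [7].

## Appendix

**Proof of Lemma 3.2:** Let $P_t$ be the law of $(X^N(t),D(t))$, started from $(x_0,d_0)$. As for any countable continuous-time chain with bounded rates, $P_t$ has a pointwise limit $p$. Suppose that $P_t\le\rho$ for all $t$, where $\rho$ is a finite measure that integrates $|c|$. By dominated convergence, $p$ is then an invariant probability law and $\int c\,dP_t\to\int c\,dp$. This gives a).

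For the first claim, take $\rho=p^N/p^N(x_0,d_0)$. If $I$ is finite, $X^N$ has finitely many values and we take $\rho(x,d)=\phi(d)/\phi(d_0)$. In that case b) holds because $\mathcal B$ is compact, and c) holds because $m^N(i,a,d)\le\phi(d)$. □

**Proof of Lemma 6.1:** We work in one class. For a deterministic rule $\sigma$, let $Q_\sigma$ be its generator. Take two solutions $(\lambda,h)$ and $(\lambda',h')$ with $\lambda\ge\lambda'$, and let $\sigma,\sigma'$ be minimizing rules for them. Then $u=h-h'$ satisfies $Q_{\sigma'}u\ge\lambda-\lambda'$.

Evaluating this at the maxima of $u$ shows that $\lambda=\lambda'$ and that $\sigma'$ never leaves the set of maxima. By symmetry, $\sigma$ never leaves the set of minima. If $u$ were not constant, a rule following $\sigma'$ on the first set and $\sigma$ on the second would have two recurrent classes. So $u$ is constant, which proves the first claim.

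For a fixed rule $\sigma$, replace the minimum in (8) by the action $\sigma(i)$. The resulting linear system has a solution that is affine in $W$ and unique up to a constant in $h$, because $Q_\sigma$ is unichain. The rule $\sigma$ is minimizing exactly when this solution satisfies (8), which is a closed condition on $W$. A finite union over $\sigma$ gives the second claim.

For the always-passive and always-active rules, $h$ can be taken independent of $W$. These rules are therefore strictly minimizing for large and for very negative $W$, respectively. □

**Examples for Remark 4.4:** Both examples have one class, $I=\{1,2,\dots\}$, $\alpha=1$ and $C^{(d)}(i,a)=a$. We do not normalize the unit of time, and bandit rates are given before division by $N$.

Let $\pi^*$ be passive in state 1 and active elsewhere. In both examples it eventually confines every bandit to $\{1,2\}$ and satisfies Condition 3.1. Its fluid equation is linear, with global attractor $(\frac12,\frac12,0,\dots)$, so its limiting cost is $\frac12$.

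*Dropping a).* There is no modulation. A passive bandit moves up by one at rate 1. An active bandit moves down by one at rate 1, except in state 1. The constraints (4) give $z_j^0=z_{j+1}^1$, so $v^*=\frac12$ and $\pi^*$ attains it.

The policy that is active only in state 2 has the same unique invariant law as $\pi^*$. Yet it has cost zero when all bandits start in state 3.

*Dropping b).* The environment switches between states 1 and 2 at rate 1. An active bandit in state $j\ge2$ jumps to state 1 at rate $1/\binom j2$. A passive bandit makes the following moves, each at rate 2:

- in environment 1, down by one from every $j\ge2$, and up by one from odd $j$;
- in environment 2, up by one from even $j$.

The averaged passive motion is a symmetric walk, so (4) gives $z_j^0-z_{j+1}^0=\sum_{i>j}z_i^1/\binom i2$. Summing twice gives $\sum_jz_j^0=\sum_{i\ge2}z_i^1$. Again $v^*=\frac12$ and $\pi^*$ attains it.

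The always-passive policy has cost zero, and we check that it is stable for each $N$. Away from state 1, the parity of a bandit and the environment form a four-state chain. Let $u_d$ be its stationary probability of even parity and environment $d$. Balance at (even, 2) reads $(1+2/N)u_2=u_1$, so the mean drift $2(u_2-u_1)/N$ is negative.

An irreducible quasi-birth-and-death process with negative mean drift is positive recurrent [14, Chapter 3]. The law of each bandit is therefore tight over time, so the irreducible $N$-bandit chain is positive recurrent. This policy satisfies a) and c), but violates (6).
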